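# An Inexact Riemannian Gradient Method on the Stiefel Manifold with an Amortized Constant Number of One-Bit Matrix Products per Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Infeasible methods on the Stiefel manifold replace matrix factorizations by matrix products, but their convergence theory takes those products to be exact. We show that products of matrices with entries $\pm1$ suffice. We give a randomized implementation of gradient descent with one Newton–Schulz iteration that uses $O(1)$ such products per iteration, in expectation and amortized, plus a polylogarithmic start-up cost. The constant is independent of the dimensions, the conditioning and the target accuracy. The remaining work per iteration is one gradient evaluation and a nearly linear amount of exact arithmetic.

If the gradient is Lipschitz and bounded by a known constant, the method finds an $\epsilon$-stationary, $O(\epsilon)$-feasible point in $O(\epsilon^{-2})$ iterations with high probability. Once the iterates stay in a Polyak–Łojasiewicz region with condition number $\kappa$, the dependence on $\epsilon$ becomes $O(\kappa\log(1/\epsilon)+\log^{1+\eta}(1/\epsilon))$, for any fixed $\eta\in(0,1]$. Near a nondegenerate minimizer of a $C^3$ objective, a momentum version attains the accelerated $\sqrt\kappa$ dependence at the same cost per iteration.

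**Keywords:** Riemannian optimization, Stiefel manifold, infeasible methods, Newton–Schulz iteration, low-precision arithmetic

## 1 Introduction

We study the problem
$$
\min_{X\in \mathrm{St}(p,n)} f(X),\qquad \mathrm{St}(p,n)=\{X\in\mathbb R^{n\times p}:X^TX=I_p\},\tag{1}
$$
where $f:\mathbb R^{n\times p}\to\mathbb R$ is $C^1$. Feasible methods [2] apply a retraction at every step. With an exact retraction, Riemannian gradient descent finds an $\epsilon$-stationary point in $O(\epsilon^{-2})$ iterations [3].

Infeasible methods use only matrix products, which suit parallel hardware. They include augmented Lagrangian and exact penalty methods [4, 5] and landing methods [6]. For the latter, both the $O(\epsilon^{-2})$ bound [7, 9] and local linear convergence [8] are known. Newton–Schulz iterations restore feasibility in [10, 11]. Su and Huang [1] proved that one such iteration per step gives global convergence, with a complexity exponent arbitrarily close to $8/3$, and local linear convergence under a Polyak–Łojasiewicz (PŁ) condition.

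These results allow an inexact retraction but assume exact products. The fastest hardware, however, multiplies numbers with very few bits. This matters because $X^TX-I$ and the Riemannian gradient are differences of terms that do not vanish at a solution. Rounding the factors to a fixed precision therefore produces an error floor. Zhao et al. [12], for example, report that their orthogonality restoration exceeds its error budget in half precision.

The standard remedies become more expensive as the accuracy or the condition number grows. Splitting schemes [13, 14] emulate one accurate product by a number of low-precision products that grows at least linearly in $\log(1/\epsilon)$. Classical iterative refinement recomputes residuals accurately and needs a unit roundoff below about $1/\kappa$ [15]. Bit centering [16] uses a word length that grows with $\log\kappa$ and the logarithm of the dimension. Methods that quantize differences [17, 18] save communication, but they first compute the gradient exactly. Accelerated methods are especially sensitive to errors [19].

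This paper shows that the iteration of [1] needs, on average, only a constant number of products of $\pm1$ matrices. We call these *sign products*. The main contributions are as follows.

- We give an algorithm, IRGD-Sign, whose first $K$ iterations use $O(K+\log^2(2p/\tau))$ sign products in expectation (Theorem 3.1). Here $\tau\in(0,1]$ is an initial tolerance, and $\tau=1$ is allowed when there is no momentum. No other dense matrix product is used to handle the constraint.
- Under a Lipschitz assumption with a known constant, the algorithm has the $O(\epsilon^{-2})$ complexity of exact Riemannian gradient descent (Theorem 3.5). While the iterates stay in a PŁ region, it keeps the $O(\kappa\log(1/\epsilon))$ complexity up to an additive $O(\log^{1+\eta}(1/\epsilon))$ (Theorem 3.7).
- With momentum, and started near a nondegenerate minimizer of a $C^3$ objective, it is accelerated with the same precision schedule (Theorem 4.2). The cost per iteration does not grow with $\kappa$, even logarithmically.

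The algorithm predicts each product from earlier ones on a hierarchy of time scales and computes only the prediction error. Long time scales need more bits but occur rarely. A quadratic predictor makes the error proportional, to first order, to third differences of the iterates. Nesterov's method tolerates such errors uniformly in $\kappa$.

Several ingredients are borrowed. Estimating inner products from few bits after a random rotation is studied in [20, 21]. Our estimator combines Hadamard rotation and stochastic rounding [22], repeated truncation as in Kashin representations [23], CountSketch [24], Toom–Cook multiplication [25] and Freivalds' test [26]. Dyadic scheduling is familiar from online multiplication [27]. The merit function is a variant of those in [5, 7], and Section 4 follows the control-theoretic view of [28].

Section 2 introduces notation and the multiplication routine. Section 3 presents the algorithm and its global and local analysis. Section 4 treats momentum, and Section 5 concludes. The technical lemmas of Sections 2 and 3 are proved in the Appendix.

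## 2 Notation and preliminaries

We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. A parameter $\eta\in(0,1]$ is fixed throughout, and constants in $O(\cdot)$ in the formal statements depend only on $\eta$.

Let $\delta(X)=\|X^TX-I\|$ and $\mathcal N=\{X:\delta(X)\le 1/2\}$. For $X\in\mathcal N$, the polar factor $\mathrm P(X)=X(X^TX)^{-1/2}$ satisfies $\|X-\mathrm P(X)\|\le\delta(X)$.

The Newton–Schulz map is $\Psi(Y)=\frac12Y(3I-Y^TY)$. With $E=Y^TY-I$ we have $\Psi(Y)^T\Psi(Y)-I=-\frac34E^2+\frac14E^3$. Thus, for $Y\in\mathcal N$,
$$
\delta(\Psi(Y))\le\delta(Y)^2,\qquad \|\Psi(Y)\|_2\le1,\qquad \mathrm P(\Psi(Y))=\mathrm P(Y).\tag{2}
$$

As in [1], let $\widehat g(X)=\operatorname{skew}(\nabla f(X)X^T)X$, where $\operatorname{skew}(A)=(A-A^T)/2$. On the manifold, $\widehat g$ is the Riemannian gradient for the metric
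$$
\langle U,V\rangle_X=\langle U,(2I-XX^T)V\rangle.\tag{3}
$$

**Definition 2.1.** A *sign product* is the exact integer product of two matrices with entries in $\{-1,1\}$. In our algorithm its shape is at most $(p\times n)(n\times p)$ or $(n\times p)(p\times p)$. *Scalar operations* are arithmetic operations, square roots, comparisons, rounding and random draws. They are assumed exact and are counted separately.

In the next two lemmas, $A$ has $m$ columns, $B$ has $m$ rows, and $N$ is the total number of entries of $A$, $B$ and $AB$. All sign products have at most the shape of the product $AB$.

**Lemma 2.2.** *With at most four sign products and $O(N\log 2m)$ scalar operations, one can compute a random matrix $M$ such that*
$$
\mathbb E M=AB,\qquad \mathbb E\|M-AB\|^2\le C\|A\|^2\|B\|^2/m .
$$

**Lemma 2.3.** *For an integer $b\ge1$ and $\gamma'\in(0,1/2)$, there is a randomized routine $\mathrm{Mult}_b(A,B)$ such that, with probability at least $1-\gamma'$,*
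$$
\|\mathrm{Mult}_b(A,B)-AB\|\le 2^{-b}\frac{\|A\|\,\|B\|}{\sqrt m}\le 2^{-b}\min\{\|A\|_2\|B\|,\ \|A\|\,\|B\|_2\}.\tag{4}
$$
*In expectation it uses $O(b^{1+\eta/2})$ sign products and $O\big(N(b^{1+\eta/2}+\log(m/\gamma'))\big)$ scalar operations.*

## 3 An inexact Riemannian gradient method with sign products (IRGD-Sign)

Let $L>0$ be the constant in Assumption 3.2 below. Let $\operatorname{clip}$ be the projection onto the Frobenius ball of radius $1/10$. One exact step $X\mapsto T(X)$ is the program
$$
\begin{aligned}
&G=\nabla f(X)/L,\quad S=X^T\!\cdot X,\quad H=G^T\!\cdot X,\quad U=G\cdot S,\quad V=X\cdot H,\\
&Y=X-\operatorname{clip}\big(\tfrac\alpha2(U-V)\big),\quad Q=Y^T\!\cdot Y,\quad R=Y\cdot Q,\quad T=\tfrac12(3Y-R).
\end{aligned}\tag{5}
$$
Thus $T(X)=\Psi(X-\operatorname{clip}(\alpha\widehat g(X)/L))$. This is the update of [1], with a fixed capped step in place of the line search. The dots mark its six products.

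For $k\ge1$, let $r_k$ be the largest power of two dividing $k$. Call $k$ a *root* if $k\le5r_k$. Otherwise its *parents* are
$$
k_1=k-r_k,\qquad k_2=k-3r_k,\qquad k_3=k-5r_k ,
$$
which are positive multiples of $2r_k$. For any sequence $Z$, define the prediction
$$
\overline Z_k=\sum_{j=1}^3\omega_jZ_{k_j},\qquad(\omega_1,\omega_2,\omega_3)=\big(\tfrac{15}8,-\tfrac54,\tfrac38\big).
$$
It is exact for sequences that are quadratic in the index, and $\sum_j|\omega_j|=7/2$. The precision on time scale $r$ is
$$
b(r)=b_0+8\log_2r+\lceil10\,r^{1/(1+\eta)}\rceil .\tag{6}
$$

Consider one of the six products, with computed factors $A_k,B_k$ at iteration $k$, and put $b=b(r_k)$. At a root, its computed value is
$$
M_k=\mathrm{Mult}_{\,b+\lceil\log_2(\sqrt p/\tau)\rceil}(A_k,B_k).\tag{7}
$$
At any other index it is
$$
\begin{aligned}
M_k={}&\overline M_k+\mathrm{Mult}_b(A_k,B_k-\overline B_k)+\mathrm{Mult}_b(A_k-\overline A_k,B_k)\\
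&-\sum_{j=1}^3\omega_j\,\mathrm{Mult}_b(A_{k_j}-A_k,\,B_{k_j}-B_k).
\end{aligned}\tag{8}
$$
If the five calls in (8) were exact, their contributions would sum to $A_kB_k-\sum_j\omega_jA_{k_j}B_{k_j}$, because $\sum_j\omega_j=1$.

> **Algorithm 1 (IRGD-Sign).**
>
> **Input:** $X_1$ with $\delta(X_1)\le1/10$; the constant $L$; a tolerance $\tau\in(0,1]$; a failure probability $\gamma\in(0,1)$; a momentum parameter $\beta\in[0,1)$.
>
> **For** $k=1,2,\dots$
> 1. Run (5) at $X_k$, computing each product by (7) or (8) with $\gamma'=\gamma/(60k^2)$. Call the result $T_k$.
> 2. Set $X_{k+1}=T_k+\beta(T_k-T_{k-1})$, where $T_0:=T_1$.

Here $\alpha\in(0,1/10]$ is a sufficiently small absolute constant. The integer $b_0$ is a sufficiently large absolute constant, chosen after $\alpha$. The constants $C,c$ in the convergence proofs do not depend on $b_0$.

An index $i$ is a parent only of indices $k\le i+5r_i/2$. Hence only $O(\log 2k)$ earlier iterations need to be stored.

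Let $\mathcal E$ be the event that every call of $\mathrm{Mult}$ satisfies (4).

**Theorem 3.1.** *We have $\mathbb P(\mathcal E)\ge1-\gamma$. For every $K$, the first $K$ iterations use in expectation*
$$
O\big(K+\log^2(2p/\tau)\big)
$$
*sign products. Apart from $K$ gradient evaluations, they use $O\big(np\,[K\log(2nK/\gamma)+\log^2(2p/\tau)]\big)$ scalar operations in expectation.*

*Proof.* Each iteration makes at most 30 calls. The failure probability is therefore at most $\sum_k\gamma/(2k^2)<\gamma$.

At most $K/r$ indices $k\le K$ have $r_k=r$. Since $1+\eta/2<1+\eta$, the sum of $b(r)^{1+\eta/2}/r$ over all powers of two is finite. Hence $\sum_{k\le K}b(r_k)^{1+\eta/2}=O(K)$.

Put $\ell=\log_2(2p/\tau)$. There are at most $3\log_2(2K)$ roots. By Young's inequality, their extra bits contribute
$$
O(\ell^{3/2}\log 2K)=O(\ell^2+\log^4 2K)=O(\ell^2+K).
$$
Both cost bounds now follow from Lemma 2.3. ∎

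### 3.1 Global convergence analysis

**Assumption 3.2.** For all $X,X'\in\mathcal N$,
$$
\|\nabla f(X)-\nabla f(X')\|\le L\|X-X'\|,\qquad \|\nabla f(X)\|_2\le L .
$$

Since $\mathcal N$ is compact, such an $L$ exists whenever $\nabla f$ is Lipschitz on $\mathcal N$, as assumed in [1]. In all proofs we replace $f$ by $f/L$, so that $L=1$.

Define the error of step $k$ by $e_k=T_k-T(X_k)$. For a non-root $i$, let
$$
d_i=\max_W\Big\|W(X_i)-\sum_j\omega_jW(X_{i_j})\Big\|+\max_j\|X_i-X_{i_j}\|^2 .\tag{9}
$$
Here $W$ ranges over $X$ and all the matrices in (5), viewed as exact functions of $X$. The next lemma holds for every $\beta$.

**Lemma 3.3.** *Suppose that Assumption 3.2 holds, that $\mathcal E$ occurs, and that $X_1,\dots,X_k\in\mathcal N$. Let $u_0=\tau$, and let $u_1,\dots,u_k\ge0$ satisfy*
$$
d_i\le r_i^2\sum_{l=i-5r_i}^{i}u_l\quad\text{for every non-root } i\le k .\tag{10}
$$
*If $\max_{0\le l\le k}u_l\le c\,2^{b_0}$, then for every $\theta\in[0,k^{-\eta/(1+\eta)}]$,*
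$$
\|e_k\|\le C\,2^{-b_0}\sum_{l=0}^k\frac{2^{-\theta(k-l)}}{(1+k-l)^2}\,u_l .\tag{11}
$$

With $L=1$, define
$$
\varphi(X)=f(\mathrm P(X))+\delta(X)^2,\qquad \sigma(X)=\min\{\tfrac1{10},\alpha\|\widehat g(X)\|\},\qquad D(X)=\sigma(X)\|\widehat g(X)\|+\delta(X)^2 .
$$

**Lemma 3.4.** *Suppose Assumption 3.2 holds with $L=1$. Let $\delta(X)\le1/10$, $\|e\|\le1/80$ and $X_+=T(X)+e$. Then $\delta(X_+)\le1/10$ and, for an absolute constant $C_1$,*
$$
\|X_+-X\|^2\le\min\{1,\ 12D(X)+3\|e\|^2\},\tag{12}
$$
$$
\varphi(X_+)\le\varphi(X)-\tfrac14D(X)+C_1\|e\|^2.\tag{13}
$$

Write $\delta_k=\delta(X_k)$, $D_k=D(X_k)$ and
$$
\Gamma=f(\mathrm P(X_1))-\min_{\mathrm{St}(p,n)}f+L\delta_1^2+L\tau^2 .
$$

**Theorem 3.5.** *Suppose Assumption 3.2 holds and $\beta=0$. On $\mathcal E$, we have $\delta_k\le1/10$ for all $k$, and $\delta_k\to0$ and $\widehat g(X_k)\to0$. For every $\epsilon\in(0,L]$, some $k\le1+CL\Gamma/\epsilon^2$ satisfies*
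$$
\|\widehat g(X_k)\|\le\epsilon,\qquad\delta_k\le\epsilon/L .
$$

*Proof.* We first show by induction that $\delta_k\le1/10$ and that every step has length at most one. Suppose this holds up to $X_k$.

Each matrix in (5) has spectral norm at most $C$ and is $C$-Lipschitz on $\mathcal N$, since sums, products and clipping preserve these properties. Hence (10) holds with
$$
u_1=0,\qquad u_l=C\|X_l-X_{l-1}\|\quad(l\ge2).
$$
For the squared term in (9), we used $\|X_i-X_{i_j}\|\le5r_i$. Lemma 3.3 with $\theta=0$ gives $\|e_k\|\le C2^{-b_0}\le1/80$. Lemma 3.4 completes the induction.

Next, let $0\le\theta\le K^{-\eta/(1+\eta)}$, and take weights with $w_0=1$ and $1\le w_{k+1}/w_k\le2^\theta$. Multiply (11) by $\sqrt{w_k}$ and apply Young's convolution inequality with the summable kernel $(1+j)^{-2}$. Together with (12), this gives
$$
\sum_{k=1}^Kw_k\|e_k\|^2\le C4^{-b_0}\sum_{l=0}^Kw_lu_l^2\le C4^{-b_0}\Big(\tau^2+\sum_{k=1}^Kw_k\big(D_k+\|e_k\|^2\big)\Big).
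$$
For large $b_0$, the error terms on the right can be absorbed into the left side, and
$$
C_1\sum_{k=1}^Kw_k\|e_k\|^2\le\tau^2+\frac18\sum_{k=1}^Kw_kD_k .\tag{14}
$$

Sum (13) and use (14) with $w_k=1$. This yields $\sum_{k\ge1}D_k\le8\Gamma$, which proves both limits.

Finally, let $\epsilon\le1$. If $\|\widehat g(X_k)\|>\epsilon$ or $\delta_k>\epsilon$, then $D_k>\alpha\epsilon^2$. This can happen at most $8\Gamma/(\alpha\epsilon^2)$ times. ∎

### 3.2 Local convergence rate analysis

**Assumption 3.6.** There are a set $\mathcal U\subset\mathrm{St}(p,n)$, a constant $\mu\in(0,L]$ and a value $f_*\ge\min_{\mathrm{St}(p,n)}f$ such that
$$
0\le f(Z)-f_*\le\min\Big\{L,\ \frac{\|\widehat g(Z)\|^2}{2\mu}\Big\}\qquad(Z\in\mathcal U).
$$

In the setting of [1], the accumulation points are local minimizers with a common value, and a PŁ inequality holds near them. A small neighborhood of these points then serves as $\mathcal U$, and it contains $\mathrm P(X_k)$ for all large $k$.

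**Theorem 3.7.** *Suppose Assumptions 3.2 and 3.6 hold and $\beta=0$. On $\mathcal E$, if $1\le k_0\le K$ and $\mathrm P(X_k)\in\mathcal U$ for $k_0\le k\le K$, then*
$$
f(\mathrm P(X_K))-f_*+L\delta_K^2\le\Gamma\,2^{-\theta(K-k_0)},\qquad\theta=\min\Big\{\frac{c\mu}L,\ K^{-\eta/(1+\eta)}\Big\}.
$$
*In particular, for $0<\epsilon<\Gamma$, the left side is at most $\epsilon$ if also*
$$
K\ge2k_0+C\frac L\mu\log\frac\Gamma\epsilon+C\log^{1+\eta}\frac\Gamma\epsilon .
$$

*Proof.* Put $\psi_k=\varphi(X_k)-f_*$. We claim that $0\le\psi_k\le CD_k/\mu$ for $k_0\le k\le K$. If $\sigma(X_k)=\alpha\|\widehat g(X_k)\|$, this follows from Assumption 3.6 and
$$
\|\widehat g(\mathrm P(X_k))\|\le\|\widehat g(X_k)\|+C\delta_k .
$$
Otherwise $D_k\ge1/10$ and $\psi_k\le2$, so the claim holds again.

Let $w_k=2^{\theta\max\{0,k-k_0+1\}}$. For $k<k_0$ we have $w_k=w_{k-1}$. For $k_0\le k\le K$ and small $c$,
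$$
(w_k-w_{k-1})\psi_k\le\theta w_k\psi_k\le w_kD_k/8 .
$$
In both cases, (13) gives
$$
w_k\psi_{k+1}\le w_{k-1}\psi_k-\tfrac18w_kD_k+C_1w_k\|e_k\|^2 .
$$
Summing over $k\le K-1$ and applying (14), we obtain $w_{K-1}\psi_K\le\psi_1+\tau^2\le\Gamma$.

For the last assertion, $K\ge2k_0$ implies $\theta(K-k_0)\ge\frac12\min\{c\mu K,K^{1/(1+\eta)}\}$. ∎

**Remark 1.** With schedule (6), the bound decays linearly until $K$ is of order $(L/\mu)^{1+1/\eta}$. After that it decays like $2^{-K^{1/(1+\eta)}}$, so it is not asymptotically linear. Adding $\lceil10\theta_0r\rceil$ to (6), with $\theta_0=c\mu/L$, makes Lemma 3.3 valid with $\theta=\theta_0$ for every $k$. This restores linear convergence at a total extra cost of $O((\theta_0K)^{1+\eta/2})$ sign products.

**Remark 2.** Suppose $\nabla f(X)=AX+B$ with $\|A\|_2\le L$, as in principal component analysis and the Procrustes problem. Then $(A/L)\cdot X$ can be treated as a seventh product in (5), and the proof of Lemma 3.3 is unchanged. The gradient is then also computed from an amortized constant number of sign products, now of shape $(n\times n)(n\times p)$.

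## 4 An accelerated method with sign products

The proof above compares $e_k$ with the lengths of recent steps. With momentum, the system can amplify such errors by a factor that grows with the condition number. The following lemma shows that no such growth occurs when errors are compared with third differences.

**Lemma 4.1.** *Let $0<h\le1$, $\beta=(1-h)/(1+h)$, $\lambda\in[h^2,1]$ and*
$$
\chi_\lambda(z)=z^2-(1-\lambda)\big((1+\beta)z-\beta\big).
$$
*The roots of $\chi_\lambda$ have modulus at most $1-h$. If $1-h/2\le|z|\le1$, then*
$$
|\chi_\lambda(z)|\ge\max\{h^2/4,\ |z-1|^3/128\}.
$$

*Proof.* The discriminant is $4(1-\lambda)(h^2-\lambda)/(1+h)^2\le0$. The roots are therefore a conjugate pair $\xi,\bar\xi$, with
$$
\operatorname{Re}\xi\ge0,\qquad|\xi|^2=(1-\lambda)\beta,\qquad|1-\xi|^2=\chi_\lambda(1)=\lambda .
$$
It follows that $1-|\xi|\ge\max\{h,\lambda/2\}$. Each root is thus at distance at least $(1-|\xi|)/2\ge\max\{h/2,\lambda/4\}$ from $z$. This proves the bound $h^2/4$.

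If $|z-1|\ge2\sqrt\lambda$, both distances are at least $|z-1|/2$. Since $|z-1|\le2$, we get $|\chi_\lambda(z)|\ge|z-1|^3/8$.

Otherwise, let $d$ be the larger of the two distances. Then $d\ge|\operatorname{Im}\xi|$. Since $\operatorname{Re}\xi\ge0$,
$$
\sqrt\lambda=|1-\xi|\le1-|\xi|+\sqrt2\,|\operatorname{Im}\xi|\le4d .
$$
Hence $|\chi_\lambda(z)|\ge\lambda^{3/2}/16\ge|z-1|^3/128$. ∎

**Theorem 4.2.** *Suppose Assumption 3.2 holds. Let $X_*\in\mathrm{St}(p,n)$ satisfy $\widehat g(X_*)=0$, and let $f$ be $C^3$ near $X_*$. Suppose that all eigenvalues of the Riemannian Hessian at $X_*$, in the metric (3), are at least $\mu\in(0,L]$. Set*
$$
h=\sqrt{\alpha\mu/L},\qquad\beta=\frac{1-h}{1+h}.
$$
*There is $\tau_0>0$, depending on $f,X_*,L,\mu$, with the following property. If $\|X_1-X_*\|\le\tau\le\tau_0$, then on $\mathcal E$, for every $K\ge1$,*
$$
\|X_K-X_*\|\le C\,\frac L\mu\,\tau\;2^{-\min\{hK/2,\ K^{1/(1+\eta)}\}} .
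$$
*Consequently, with $\kappa=L/\mu$, the distance is at most $\epsilon\in(0,1/2)$ after*
$$
O\big(\sqrt\kappa\,\log(\kappa/\epsilon)+\log^{1+\eta}(\kappa/\epsilon)\big)
$$
*iterations. The expected number of sign products has the same order, plus $O(\log^2(2p/\tau))$.*

*Proof.* **Step 1: linearization.** Put $x_k=X_k-X_*$ for $k\ge1$, and $x_k=0$ for $k\le0$. Clipping is inactive near $X_*$, so every matrix $W$ in (5) is $C^2$ there. For a constant $\Lambda\ge1$ depending on $f$ and $X_*$, and all small $x$,
$$
\|W(X_*+x)-W(X_*)-\mathrm DW(X_*)x\|\le\Lambda\|x\|^2 .\tag{15}
$$
Each derivative $\mathrm DW(X_*)$ has operator norm at most $C$.

We have $T(X_*)=X_*$ and
$$
J:=\mathrm DT(X_*)=\Pi\,(I-\alpha\,\mathrm D\widehat g(X_*)),
$$
where $\Pi=\mathrm D\Psi(X_*)$ is the orthogonal projection onto the tangent space. On that space, $\mathrm D\widehat g(X_*)$ is the Riemannian Hessian. The restriction $J_0$ of $J$ to the tangent space is therefore self-adjoint for (3), whose norm is within a factor $\sqrt2$ of the Frobenius norm. Since $\alpha$ is small, the eigenvalues of $J_0$ have the form $1-\lambda$ with $\lambda\in[h^2,1]$.

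Let $n_k=T_k-X_*-Jx_k$. Near $X_*$ we have $\|n_k\|\le\|e_k\|+\Lambda\|x_k\|^2$. The iteration reads
$$
x_{k+1}=J\big((1+\beta)x_k-\beta x_{k-1}\big)+v_k\qquad(k\ge0),\tag{16}
$$
where $v_0=x_1$, $v_1=n_1-\beta Jx_1$, and $v_k=(1+\beta)n_k-\beta n_{k-1}$ for $k\ge2$.

**Step 2: the linear system.** Fix $K$ and set $\theta=\min\{h/2,K^{-\eta/(1+\eta)}\}$. For a sequence $y$, define
$$
[y]_k=\Big(\sum_{l\le k}4^{\theta l}\|y_l\|^2\Big)^{1/2},\qquad(\Delta y)_l=y_l-y_{l-1}.
$$
We claim that
$$
[x]_k\le Ch^{-2}[v]_{k-1},\qquad[\Delta^3x]_k\le C[v]_{k-1}.\tag{17}
$$

To prove this, set $v_l=0$ for $l\ge k$, which does not change $x_1,\dots,x_k$. Write $\tilde y(z)=\sum_ly_lz^{-l}$ and $q=1+\beta-\beta/z$. Then (16) becomes $\tilde x=(zI-qJ)^{-1}\tilde v$. Since $J$ maps into the tangent space,
$$
(zI-qJ)^{-1}=z^{-1}\big(I+q\,(zI-qJ_0)^{-1}J\big).
$$
The eigenvalues of $zI-qJ_0$ are $\chi_\lambda(z)/z$.

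Consider the circle $|z|=2^{-\theta}\ge1-h/2$. By Lemma 4.1, all poles lie strictly inside it. On the circle, the inverse above has norm at most $Ch^{-2}$, and its product with $(1-1/z)^3$ has norm at most $C$. Parseval's identity gives (17).

**Step 3: the multiplication errors.** We show by induction that $[v]_k\le C_2\tau$ for $k\le K$, where the absolute constant $C_2\ge1$ is chosen below. This holds for $k=0$. Assume it holds for $k-1$.

By (17), $[x]_k\le CC_2h^{-2}\tau$. Choose $\tau_0$, independently of $K$, so small that this bound implies
$$
X_1,\dots,X_k\in\mathcal N,\qquad\Lambda[x]_k^2\le\tau,
$$
and so that (15) applies to $x_1,\dots,x_k$.

Let $i\le k$ be a non-root. On $[i-5r_i,i]$, the sequence $x_l$ differs from the quadratic through its first three terms by
$$
\sum_{j=i-5r_i+3}^{l}\binom{l-j+2}{2}\Delta^3x_j .
$$
The predictor is exact on quadratics, so
$$
\|x_i-\overline x_i\|\le Cr_i^2\sum_{l=i-5r_i}^i\|\Delta^3x_l\| .
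$$
By (15), condition (10) therefore holds with $u_l=C(\|\Delta^3x_l\|+\Lambda\|x_l\|^2)$ for $l\ge1$. By (17), $[u]_k\le C(1+C_2)\tau$.

For large $b_0$, Lemma 3.3 and Young's convolution inequality give $[e]_k\le C2^{-b_0}(1+C_2)\tau$. Hence
$$
[v]_k\le C\big(\tau+[e]_k+\Lambda[x]_k^2\big)\le C_3\big(1+2^{-b_0}(1+C_2)\big)\tau,
$$
where $C_3\ge1$ is independent of $C_2$ and $b_0$. Taking $C_2=2C_3$ and $2^{b_0}\ge1+C_2$ closes the induction.

Finally, $2^{\theta K}\|x_K\|\le[x]_K\le Ch^{-2}\tau$, which is the stated bound. The cost follows from Theorem 3.1. ∎

**Remark 3.** A linear predictor would not suffice for this argument. For $\lambda=h$, the maximum of $|z-1|^2/|\chi_\lambda(z)|$ on the unit circle is of order $h^{-1/2}$. The constant $b_0$ would then have to grow like $\log\kappa$.

## 5 Conclusion and future work

Gradient descent with one Newton–Schulz iteration does not need an accurate matrix product at every step. An amortized constant number of sign products preserves the $O(\epsilon^{-2})$ global complexity. Up to an additive $\log^{1+\eta}$ term, it also preserves the PŁ complexity and the accelerated local complexity.

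These are complexity results. The constants have not been optimized, no numerical experiments are reported, and rounding in the scalar operations is not analyzed. The algorithm also requires $L$, and its momentum version requires $\mu$. Natural next steps are to incorporate the adaptive step sizes of [1] and to design a practical schedule for four- and eight-bit hardware.

## 6 Appendix

Let $m$ be a power of two. A *random rotation* $\mathcal R$ multiplies the coordinates by independent random signs and then applies the normalized Hadamard matrix. It costs $O(m\log2m)$ operations per vector.

Fix $a\in\mathbb R^m$, and put $y=\mathcal Ra$ and $s=\|a\|/\sqrt m$. Each $y_l$ is a Rademacher sum of variance $s^2$, so $\mathbb Ey_l^8\le105s^8$. Let $y^\circ$ be the entrywise truncation of $y$ to $[-ts,ts]$. For $a\ne0$ we have $|y_l-y_l^\circ|\le y_l^2/(4ts)$. Minkowski's inequality then gives
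$$
\big(\mathbb E\|y-y^\circ\|^4\big)^{1/2}\le\frac{m\sqrt{105}\,s^2}{16t^2}\le\frac{\|a\|^2}{t^2}.\tag{18}
$$
In the first two proofs, we pad the inner dimension with zeros to a power of two. This increases it by a factor less than two.

### 6.1 Proof of Lemma 2.2

Let $a$ be a row of $A$ and $x$ a column of $B$. Put $a_0=a$, $x_0=x$ and $m_i=m/2^i$. While $m_i\ge2$, perform the following steps. The randomness is fresh at each level and is shared by all rows and columns.

1. Apply a random rotation to obtain $y_i=\mathcal R_ia_i$ and $z_i=\mathcal R_ix_i$. Truncate each as above, with $t=16$.
2. Form the following vectors in $\mathbb R^{2m_i}$:
$$
u_i=\big(4(y_i-y_i^\circ),\ y_i^\circ/4\big),\qquad v_i=\big(z_i/4,\ 4(z_i-z_i^\circ)\big).
$$
3. Set $a_{i+1}=\Phi_iu_i$ and $x_{i+1}=\Phi_iv_i$. Here $\Phi_i$ has $m_i/2$ rows, and each of its columns independently has a single random sign in a uniformly random row.

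By construction,
$$
\langle a_i,x_i\rangle=\langle y_i^\circ,z_i^\circ\rangle+\langle u_i,v_i\rangle .
$$
By (18), $\mathbb E\|u_i\|^4\le\mathbb E\|a_i\|^4/64$, and likewise for $v_i$ and $x_i$.

For fixed $u,v$, expanding the square shows that $\langle\Phi_iu,\Phi_iv\rangle$ has mean $\langle u,v\rangle$ and variance at most $4\|u\|^2\|v\|^2/m_i$. In particular, $\mathbb E\|\Phi_iu\|^4\le3\|u\|^4$. Hence
$$
\mathbb E\|a_i\|^4\le16^{-i}\|a\|^4,\qquad\mathbb E\|x_i\|^4\le16^{-i}\|x\|^4 .
$$

Let $\tilde a\in\mathbb R^{2m-1}$ be the concatenation of all $y_i^\circ$ and the final scalar $a_{\log_2m}$. Define $\tilde x$ in the same way. Given the shared randomness, $\tilde a$ depends only on $a$, and $\tilde x$ only on $x$. Telescoping gives
$$
\langle\tilde a,\tilde x\rangle-\langle a,x\rangle=\sum_i\big(\langle a_{i+1},x_{i+1}\rangle-\langle u_i,v_i\rangle\big).
$$
The summands are martingale differences. By Cauchy–Schwarz, the variance of the sum is at most
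$$
\sum_i\frac{4\cdot2^i}m\cdot\frac{16^{-i}}{64}\|a\|^2\|x\|^2\le\frac{\|a\|^2\|x\|^2}m .
$$
Moreover,
$$
\mathbb E\|\tilde a\|_\infty^4\le\sum_i16^4\,\frac{\mathbb E\|a_i\|^4}{m_i^2}\le C\frac{\|a\|^4}{m^2},
$$
and the same bound holds for $\tilde x$.

Now draw independent signs $s_l,t_l$ with means $\tilde a_l/\|\tilde a\|_\infty$ and $\tilde x_l/\|\tilde x\|_\infty$, using arbitrary signs for a zero vector. Output
$$
\|\tilde a\|_\infty\|\tilde x\|_\infty\langle s,t\rangle .
$$
Its conditional mean is $\langle\tilde a,\tilde x\rangle$, and its conditional variance is at most $2m\|\tilde a\|_\infty^2\|\tilde x\|_\infty^2$. The output is thus unbiased, with variance at most $C\|a\|^2\|x\|^2/m$. Summing over all entries proves the error bound.

We draw one sign vector for each row of $A$ and each column of $B$. All outputs together then form one product of sign matrices, followed by row and column scalings. Its inner dimension is less than four times the original one, so it splits into at most four sign products. The lengths $m_i$ decrease geometrically, which gives the operation count. ∎

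### 6.2 Proof of Lemma 2.3

**Integer products.** We first show that integer matrices with entries of modulus less than $2^t$ can be multiplied exactly with $O(t^{1+\eta/2})$ sign products and $O(Nt^{1+\eta/2})$ scalar operations. This is the Toom–Cook recursion [25].

Choose an integer $q$ with $\log_q(2q-1)\le1+\eta/2$. Split each factor into $q$ signed digits in base $2^{\lceil t/q\rceil}$, and regard the digits as the coefficients of a matrix polynomial. The product polynomial is recovered by interpolation from its values at $0,\dots,2q-2$. This requires $2q-1$ products with entries of $t/q+O(1)$ bits.

After $\log_qt+O(1)$ levels, all entries are bounded by a constant integer $I$. Such a matrix is half the sum of $2I$ sign matrices, which proves the claim.

**One trial.** We may assume $A,B\neq0$. Let $t=b+C$ for a sufficiently large integer $C$. Replace $(A,B)$ by $(A\mathcal R^T,\mathcal RB)$, which preserves the product.

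For each nonzero row $y$ of $A$, put $s=\|y\|/\sqrt m$. Truncate its entries to $[-2^ts,2^ts]$ and round them to multiples of $2^{-t}s$. Treat the columns of $B$ in the same way, and call the results $A^\circ,B^\circ$. Then
$$
AB=A^\circ B^\circ+(A-A^\circ)B+A^\circ(B-B^\circ).
$$
Up to row and column scalings, the first term is a product of $O(t)$-bit integer matrices. Compute it exactly, and estimate the other two terms by Lemma 2.2.

By (18), $\mathbb E\|A-A^\circ\|^2\le4^{1-t}\|A\|^2$, and likewise for $B$. Also $\|A^\circ\|\le2\|A\|$. Put $\rho=2^{-b}\|A\|\|B\|/\sqrt m$. The error $E$ of the trial satisfies
$$
\mathbb E\|E\|^2\le C4^{-t}\|A\|^2\|B\|^2/m\le\rho^2/12 .
$$
Hence $\|E\|^2\le\rho^2/3$ with probability at least $3/4$.

**Verification.** For a random sign vector $z$, the vector $Ez$ can be computed in $O(N)$ operations. The variable $\|Ez\|^2$ has mean $\|E\|^2$ and variance at most $2\|E\|^4$. Take the median of $O(\log(1/\gamma'))$ averages of 32 samples each. It lies in $[\frac12\|E\|^2,\frac32\|E\|^2]$ with probability at least $1-\gamma'/2$.

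Accept the trial if this median is at most $\rho^2/2$, and otherwise repeat. Each trial is accepted with probability at least $1/2$. It is accepted while $\|E\|>\rho$ with probability at most $\gamma'/2$. Thus the expected number of trials is at most two, and the failure probability is at most $\gamma'$.

The second inequality in (4) holds because $A$ and $B$ have rank at most $m$. ∎

### 6.3 Proof of Lemma 3.3

Define
$$
\zeta_i=\begin{cases}2^{-b(r_i)}\tau,&i\text{ a root},\\[2pt] 2^{-b(r_i)}d_i+5\max_j\zeta_{i_j},&\text{otherwise.}\end{cases}
$$

**Step 1: $\zeta_k$ satisfies the bound in (11).** Start at $i(0)=k$ and repeatedly pass to a maximizing parent until a root is reached. The numbers $r(t)=r_{i(t)}$ are strictly increasing powers of two. Therefore
$$
5^t\le r(t)^3,\qquad k-i(t)\le5(r(t)-1).
$$
Apply (10) at the non-roots. At the root, use $u_0=\tau$ and $i(t)\le5r(t)$. This gives
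$$
\zeta_k\le\sum_t r(t)^5\,2^{-b(r(t))}\sum_{\substack{0\le l\le k\\ 1+k-l\le10r(t)}}u_l .
$$
For $r\le k$ we have $r^{1/(1+\eta)}\ge\theta r$. Hence, whenever $1+k-l\le10r$,
$$
r^5\,2^{-b(r)}\le2^{-b_0}r^{-3}2^{-10\theta r}\le\frac{100\cdot2^{-b_0}}r\cdot\frac{2^{-\theta(k-l)}}{(1+k-l)^2}.
$$
Since $\sum_t1/r(t)\le2$, the claim follows. The same argument at each $i\le k$ with $\theta=0$, together with $u_l\le c2^{b_0}$, gives $\zeta_i\le1$.

**Step 2: every computed matrix is within $C\zeta_i$ of its exact value.** We use induction along the program (5), for all $i\le k$ simultaneously. The matrices $X$ and $G$ are exact. Linear combinations and clipping preserve the assertion.

Consider a product whose computed factors $A_i,B_i$ satisfy the assertion. The exact factors have spectral norm at most $C$ and are $C$-Lipschitz on $\mathcal N$. Since $\zeta_i\le1$, we also have $\|A_i\|_2,\|B_i\|_2\le C$. Put $E_i=M_i-A_iB_i$.

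At a root, $\|B_i\|\le C\sqrt p$ because $B_i$ has $p$ columns. Then (4) and (7) give $\|E_i\|\le C\zeta_i$.

At a non-root, $\zeta_{i_j}\le\zeta_i/5$ for each parent. It follows that
$$
\|A_i-\overline A_i\|+\|B_i-\overline B_i\|\le C(d_i+\zeta_i),
$$
$$
\|A_{i_j}-A_i\|\,\|B_{i_j}-B_i\|\le C\big(\|X_{i_j}-X_i\|+\zeta_i\big)^2\le C(d_i+\zeta_i).
$$
By (8), $E_i$ equals $\overline E_i$ plus the weighted errors of the five calls. Using (4) and $2^{-b(r_i)}d_i\le\zeta_i$, we obtain
$$
\|E_i\|\le\tfrac72\max_j\|E_{i_j}\|+C'\zeta_i ,
$$
where $C'$ is an absolute constant, chosen to cover the roots as well. Since $\frac72\cdot\frac45+1<4$, induction on $i$ gives $\|E_i\|\le4C'\zeta_i$.

Finally, $A_iB_i$ is within $C\zeta_i$ of the exact product, which completes the induction along the program. In particular, $\|e_k\|\le C\zeta_k$. ∎

### 6.4 Proof of Lemma 3.4

Let $F=f\circ\mathrm P$. On $\mathcal N$,
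$$
\mathrm P(X)=\sum_{j\ge0}\binom{-1/2}{j}X(X^TX-I)^j .
$$
Differentiate term by term, using $\|X^TX-I\|_2\le1/2$ and $\|AB\|_*\le\|A\|\|B\|$. This gives
$$
\|\mathrm{DP}(X)[V]\|\le C\|V\|,\qquad\|\mathrm D^2\mathrm P(X)[V,W]\|_*\le C\|V\|\|W\| .
$$
By Assumption 3.2 and the duality of the spectral and nuclear norms, $\nabla F$ is $C$-Lipschitz along every segment contained in $\mathcal N$.

Write $\delta,\sigma,g$ for $\delta(X),\sigma(X),\widehat g(X)$, and put $Z=\mathrm P(X)$. The matrix $\nabla F(Z)$ is the tangent projection of $\nabla f(Z)$, which equals $(2I-ZZ^T)\widehat g(Z)$. The segment from $X$ to $Z$ lies in $\mathcal N$ and has length at most $\delta$. Hence
$$
\|\nabla F(X)-(2I-ZZ^T)g\|\le C\delta,\qquad I\preceq2I-ZZ^T\preceq2I .\tag{19}
$$

**Feasibility and step length.** Let $s=\operatorname{clip}(\alpha g)$ and $Y=X-s$, so that $\|s\|=\sigma$. Since $X^Ts$ is skew-symmetric, $Y^TY=X^TX+s^Ts$. Thus $\delta(Y)\le\delta+\sigma^2\le1/8$. By (2),
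$$
\delta(X_+)\le(\delta+\sigma^2)^2+3\|e\|\le\frac{\delta+\sigma}8+3\|e\|\le\frac1{10}.\tag{20}
$$
Also $\|\Psi(Y)-Y\|\le\delta(Y)$, so $\|X_+-X\|\le2\sigma+\delta+\|e\|$. Since $\sigma^2\le\sigma\|g\|$, this proves (12).

**Descent.** The segments from $X$ to $Y$, from $Y$ to $\Psi(Y)$, and from $\Psi(Y)$ to $X_+$ all lie in $\mathcal N$. By (2) and (19),
$$
F(\Psi(Y))=F(Y)\le F(X)-\sigma\|g\|+C\sigma(\delta+\sigma),
$$
$$
\|\nabla F(\Psi(Y))\|\le2\|g\|+C(\delta+\sigma).
$$
By (20), $\delta(X_+)^2\le\delta^2/2+\sigma^2+27\|e\|^2$. Combining these bounds with Young's inequality gives
$$
\varphi(X_+)\le\varphi(X)-\sigma\|g\|-\tfrac14\delta^2+2\|g\|\|e\|+C'(\sigma^2+\|e\|^2),
$$
where $C'$ does not depend on $\alpha\le1/10$.

Take $\alpha\le1/(4C')$, so that $C'\sigma^2\le\sigma\|g\|/4$. We also have
$$
2\|g\|\|e\|\le\tfrac14\sigma\|g\|+\tfrac4\alpha\|e\|^2 .
$$
When $\sigma=\alpha\|g\|$, this is Young's inequality. When $\sigma=1/10$, it follows from $\|e\|\le1/80$. This proves (13) with $C_1=C'+4/\alpha$. ∎

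## References

[1] Y. Su and W. Huang. An inexact Riemannian gradient descent algorithm on the Stiefel manifold with one Newton–Schulz iteration. arXiv:2608.22774, 2026.

[2] P.-A. Absil, R. Mahony and R. Sepulchre. *Optimization Algorithms on Matrix Manifolds*. Princeton University Press, 2008.

[3] N. Boumal, P.-A. Absil and C. Cartis. Global rates of convergence for nonconvex optimization on manifolds. *IMA J. Numer. Anal.*, 2019.

[4] B. Gao, X. Liu and Y. Yuan. Parallelizable algorithms for optimization problems with orthogonality constraints. *SIAM J. Sci. Comput.*, 2019.

[5] N. Xiao and X. Liu. Solving optimization problems over the Stiefel manifold by smooth exact penalty functions. *J. Comput. Math.*, 2024.

[6] P. Ablin and G. Peyré. Fast and accurate optimization on the orthogonal manifold without retraction. *AISTATS*, 2022.

[7] P. Ablin, S. Vary, B. Gao and P.-A. Absil. Infeasible deterministic, stochastic, and variance-reduction algorithms for optimization under orthogonality constraints. *J. Mach. Learn. Res.*, 2024.

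[8] Y. Sun, S. Chen, A. Garcia and S. Shahrampour. Local linear convergence of infeasible optimization with orthogonal constraints. *IEEE Control Syst. Lett.*, 2024.

[9] Y. Zhang, J. Hu, Z. Lai, L. Lin and Z. Wen. Retraction-free optimization over the Stiefel manifold for the LoRA fine-tuning. arXiv:2607.25299, 2026.

[10] X. Xiong, B. Gao and P.-A. Absil. A second-order method landing on the Stiefel manifold via Newton–Schulz iteration. arXiv:2605.02838, 2026.

[11] H. Peng, D. Han, X. Chen and M. Huang. NS-RGS: Newton–Schulz based Riemannian gradient method for orthogonal group synchronization. arXiv:2604.07372, 2026.

[12] L. Zhao, X. Li, D. Shi, J. Gao and A. Han. Amortizing exact orthogonality: drift-triggered restoration for orthogonal fine-tuning. arXiv:2611.33589, 2026.

[13] K. Ozaki, T. Ogita, S. Oishi and S. M. Rump. Error-free transformations of matrix multiplication by using fast routines of matrix multiplication and its applications. *Numer. Algorithms*, 2012.

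[14] K. Ozaki, Y. Uchino and T. Imamura. Ozaki Scheme II: a GEMM-oriented emulation of floating-point matrix multiplication using an integer modular technique. arXiv:2504.08009, 2025.

[15] N. J. Higham and T. Mary. Mixed precision algorithms in numerical linear algebra. *Acta Numerica*, 2022.

[16] C. De Sa et al. High-accuracy low-precision training. arXiv:1803.03383, 2018.

[17] C.-Y. Lin, V. Kostina and B. Hassibi. Differentially quantized gradient methods. *IEEE Trans. Inform. Theory*, 2022.

[18] P. Richtárik, I. Sokolov and I. Fatkhullin. EF21: a new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*, 2021.

[19] O. Devolder, F. Glineur and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 2014.

[20] J. Gao and C. Long. RaBitQ: quantizing high-dimensional vectors with a theoretical error bound for approximate nearest neighbor search. *SIGMOD*, 2024.

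[21] O. Ordentlich and Y. Polyanskiy. Optimal quantization for matrix multiplication. arXiv:2410.13780, 2024.

[22] A. T. Suresh, F. X. Yu, S. Kumar and H. B. McMahan. Distributed mean estimation with limited communication. *ICML*, 2017.

[23] Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inform. Theory*, 2010.

[24] M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

[25] D. E. Knuth. *The Art of Computer Programming*, Vol. 2, 3rd ed., Section 4.3.3. Addison-Wesley, 1997.

[26] R. Freivalds. Probabilistic machines can use less running time. *IFIP Congress*, 1977.

[27] M. J. Fischer and L. J. Stockmeyer. Fast on-line integer multiplication. *J. Comput. System Sci.*, 1974.

[28] L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
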